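\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\epsilon}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bT}{\mathbf{T}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}

\begin{document}

\title{Reconstruction, Sumsets and the Optimal Mechanism\\ in the Low Privacy Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The staircase mechanism of Geng and Viswanath is optimal for one real-valued query, and its error falls exponentially as the privacy parameter $\e$ grows. We determine what is possible in this low privacy regime for vector queries with an arbitrary sensitivity set, under both pure and approximate differential privacy. The main theorem says that any additive noise which resists the reconstruction of one record is close in total variation to differentially private noise, with constants free of the dimension. It follows that the least $\e$ at which pure privacy allows the error to lie in a given set is, up to an additive constant, the logarithm of Pl\"unnecke's magnification ratio. For $n$ queries with $\e\approx nR$ and $\delta\approx e^{-nE}$ we find the exact tradeoff between privacy and cost. It is given by the single-letter formula $R=\inf_X\sup_{V:\,I(X;V)\le E}\,[h(X+V)-h(X)]$, where $X$ is noise of the permitted cost and $V$ is the contribution of one record. At $E=0$ this is the worst-case channel capacity studied by Shamai and Verd\'u. For pure privacy we evaluate it explicitly for the $\ell_1$ and $\ell_2$ cost functions. As $R\to\infty$, the minimum noise power per query of sensitivity $\Delta$ is asymptotic to $\frac{2}{\pi e}\Delta^2e^{-2R}$, whereas independent noise needs at least $\frac1{10}\Delta^2e^{-2R/3}$.
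\end{abstract}

\section{Introduction}\label{sec:intro}

Differential privacy \cite{DMNS} limits how much one record can change the distribution of a released statistic. The limit is set by a parameter $\e$. The basic design problem is to find the most accurate mechanism for a given $\e$, or equivalently the least $\e$ at which a given accuracy can be had.

Geng and Viswanath \cite{GV} solved this problem for one real-valued query. Their staircase mechanism gains most over Laplace noise when $\e$ is large: its noise power decays like $e^{-2\e/3}$ instead of $\e^{-2}$. They observed that an exponential gain carries over to several queries if the budget is divided among them. This leaves open what the optimum is for a vector query.

Exact answers are known when sensitivity and error are measured in the same norm \cite{GKOV,KSW,MDA}. Usually they are not. The sensitivity set is dictated by the query and need not be convex, while the error criterion is chosen by the analyst. The general theory for that situation \cite{HT,BDKT,NTZ} loses factors that grow with the dimension. Its upper bounds also decay only polynomially in $\e$, so it does not describe the low privacy regime.

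This work gives a general theory of that regime. A differentially private mechanism must prevent an adversary from identifying a record in a long list of candidates. This requirement looks much weaker than differential privacy. We show that it is the only obstruction, in the sense that any noise which meets it can be made private by a small change. The optimal privacy level is therefore the answer to a channel coding problem, and for many queries we solve that problem exactly.

\subsection{Background on Differential Privacy}

Throughout, $G$ is $\R^d$ or $\Z^d$, $\vol$ is Lebesgue or counting measure, and logarithms are natural. The \emph{sensitivity set} $S\subset G$ of a query consists of the differences between its values on neighboring datasets. We assume only that $S$ is compact, $0\in S$ and $S=-S$. We write $kS=S+\dots+S$ for the $k$-fold sumset, with $0S=\{0\}$.

For a finite nonnegative Borel measure $\sigma$, let $|\sigma|$ be its total mass and let $\tau_s\sigma(A)=\sigma(A-s)$. The measures $\sigma\vee\sigma'$, $\sigma\wedge\sigma'$ and $(\sigma-\sigma')_+$ are obtained by taking the maximum, the minimum and the positive part of the difference of densities with respect to $\sigma+\sigma'$. For probability measures, $\TV(P,F)=1-|P\wedge F|$.

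\begin{definition}
Let $\e>0$ and $\delta\ge0$. A noise distribution $P$ on $G$ is \emph{$(\e,\delta)$-private} if $|(\tau_sP-e^\e P)_+|\le\delta$ for all $s\in S$. It is \emph{$\e$-private} if this holds with $\delta=0$.
\end{definition}

This says exactly that adding noise with law $P$ to the query output is $(\e,\delta)$-differentially private.

\subsubsection{Operational Meaning in the Context of Reconstruction}
Consider an adversary who knows every record but one. The contribution of that record is uniform on a list $0,s_1,\dots,s_j$ of points of $S$. After seeing the noisy answer, the adversary can identify it with probability $|P\vee\tau_{s_1}P\vee\dots\vee\tau_{s_j}P|/(j+1)$, and no better. For $m\in\{1,2,\dots,\infty\}$ define
\begin{align}
\Lambda_m(P)\triangleq\sup\,\bigl|P\vee\tau_{s_1}P\vee\dots\vee\tau_{s_j}P\bigr|,\label{eq:Lambda}
\end{align}
where the supremum is over finite $j\le m$ and $s_1,\dots,s_j\in S$. Thus $\Lambda_m(P)$ is the largest factor by which the adversary can beat a blind guess. The quantity $\log\Lambda_\infty(P)$ is the maximal leakage \cite{IWK} about the record.

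A bound on $\Lambda_m(P)$ does not make $P$ private. For example, if $S=[-1,1]$, uniform noise on $[-1,1]$ has $\Lambda_\infty=2$, but it is not $(\e,\delta)$-private for any $\e$ when $\delta<1/2$.

\subsection{Problem Formulation}

\subsubsection{Differential Privacy Constraint}
As in \cite{GV}, the query output $t$ is unbounded. It ranges over a subgroup $H$ of $G$ that contains $S$. A mechanism is a family $\{P_t\}_{t\in H}$ of distributions on $G$, and it releases $t+X_t$ with $X_t\sim P_t$. It is $(\e,\delta)$-differentially private if
\begin{align}
\int\phi(x+s)\,P_{t+s}(dx)\le e^\e\int\phi(x)\,P_t(dx)+\delta\label{eq:dp}
\end{align}
for all $t\in H$, $s\in S$ and measurable $\phi:G\to[0,1]$. By regularity of the measures, it suffices to check continuous $\phi$ with compact support.

\subsubsection{Utility Model}
We use two criteria. For a nonempty compact \emph{accuracy set} $B$, the success probability of a mechanism is $\inf_tP_t(B)$. For a cost function $L$, its cost is $\sup_t\int L\,dP_t$. Cost functions are assumed to have the following property.

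\begin{property}\label{prop:L}
$L$ is continuous and nonnegative, has compact sublevel sets, and grows at most polynomially.
\end{property}

No symmetry or monotonicity is assumed, and neither $B$ nor $L$ need be related to $S$.

\subsection{An Overview of the Results}

\subsubsection{Privacy from Resistance to Reconstruction}
Let $\delta=(e^\e-1)/m$, so that $m=\infty$ corresponds to pure privacy. Theorem~\ref{thm:main} gives two statements. Every $(\e,\delta)$-private $P$ satisfies $\Lambda_m(P)-1\le2(e^\e-1)$. Conversely, for every compactly supported $P$ there is an $(\e,\delta)$-private $F$ with
\begin{align}
\TV(P,F)\le\frac{2(\Lambda_m(P)-1)}{e^\e-1}.
\end{align}
The noise $F$ is a staircase whose steps are successive enlargements of a trimmed copy of $P$.

\subsubsection{Applications: Minimum Privacy Level and Minimum Moments}
Suppose that $\vol(S)>0$. The least $\e$ at which pure privacy allows success probability $1/2$ is within $\log4$ of
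\begin{align}
\log\ \inf_{A\subseteq B}\frac{\vol(A+S)}{\vol(A)}.
\end{align}
Theorem~\ref{thm:threshold} proves this, together with its counterpart for $\delta>0$. Theorem~\ref{thm:moment} gives a similar dimension-free description of the minimum moments of the noise in any norm.

\subsubsection{Extension to Many Queries}
When $\e$ is proportional to the number $n$ of queries, additive constants disappear and the theory becomes exact. Theorem~\ref{thm:coding} determines the tradeoff among $\e/n$, the exponent of $\delta$ and the average cost. For example, take real-valued queries of sensitivity $\Delta$ and mean absolute error $D$. Pure privacy requires
\begin{align}
\frac\e n\ge\Bigl(1+\frac D\Delta\Bigr)\log\Bigl(1+\frac\Delta D\Bigr)-1
\end{align}
for every $n$, and this bound is attained as $n\to\infty$.

\subsection{Connection to the Literature}

\subsubsection{Relation to Staircase Mechanisms}
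Staircase noise for one query appears in \cite{GV} and \cite{SD}. Its optimality was extended to the $\ell_1$ norm in the plane by Geng, Kairouz, Oh and Viswanath \cite{GKOV}, and to every norm and dimension by Kulesza, Suresh and Wang \cite{KSW}; see also \cite{MDA}. These results are exact, but they require pure privacy and a cost that depends only on the sensitivity norm. Our results require neither. The price is a constant loss for a single vector query, and nothing in the limit of many queries.

\subsubsection{Relation to Hardt and Talwar \cite{HT}}
Hardt and Talwar, and later \cite{BDKT,NTZ}, approximate the optimal Euclidean error of linear queries within polylogarithmic factors when $\e$ is small. The packing argument of \cite{HT} is the case of \eqref{eq:Lambda} in which the translates are disjoint. By counting overlapping translates as well, we obtain a lower bound on $\e$ that is tight up to an additive constant.

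\subsubsection{Relation to Reconstruction and Leakage}
It is known that differential privacy bounds the leakage about an individual \cite{Alvim} and the success of reconstruction attacks \cite{BCH}. Theorem~\ref{thm:main}(a) is of this kind. Balle, Cherubin and Hayes \cite{BCH} also give a converse. It assumes resistance under skewed two-point priors, which amounts to the hypothesis testing form of differential privacy. Theorem~\ref{thm:main}(b) needs only uniform priors, and it changes the noise, as it must.

\subsubsection{Relation to Pl\"unnecke \cite{Plu} and Petridis \cite{Pet}}
Pl\"unnecke's inequality says that if $\vol(A+S)\le\lambda\vol(A)$ for finite sets $A$ and $S$, then some nonempty $A'\subseteq A$ has $\vol(A'+kS)\le\lambda^k\vol(A')$. Ruzsa \cite{Ruz} develops versions with large $A'$ and discusses the multiplicativity of magnification ratios. Steps 1 and 2 of Appendix~\ref{app:main} adapt Petridis's proof of the inequality, which passes to an extremal subset. We apply his idea to measures and to random lists of shifts. The randomization is what yields approximate privacy.

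\subsubsection{Relation to Shamai and Verd\'u \cite{SV}}
Shamai and Verd\'u find the noise of given power that maximizes the error probability, or minimizes the capacity, of a binary-input channel. Geng and Viswanath compare the first of these problems with their own and explain how the two differ. Theorem~\ref{thm:ends} shows that the second is exactly the privacy problem for many counting queries.

\subsubsection{Relation to Alghamdi et al. \cite{Cactus}}
The cactus mechanisms of \cite{Cactus} are optimal in the limit of many queries when one mechanism is applied independently to each query. We optimize over all mechanisms. The optimum is smaller by a factor that grows exponentially in $\e/n$, and it can be reached for adaptively chosen queries.

\subsection{Organization}
Section~\ref{sec:indep} reduces the problem to noise that does not depend on the query output. Section~\ref{sec:main} states the main theorem, and Section~\ref{sec:app} applies it to a single vector query. Section~\ref{sec:many} treats many queries, and Section~\ref{sec:conc} concludes. The longer proofs are in the appendices.

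\section{Optimality of Query-Output Independent Perturbation}\label{sec:indep}

The following reduction is proved in \cite{GV} for periodic, piecewise constant families, and is conjectured there in general. It follows from an invariance argument of Hunt--Stein type. An analogue for relative entropy is in \cite{Cactus}.

\begin{theorem}\label{thm:indep}
If an $(\e,\delta)$-differentially private mechanism has cost at most $D<\infty$, then some $(\e,\delta)$-private noise distribution has cost at most $D$. The same holds with ``success probability at least $p$'' in place of ``cost at most $D$''.
\end{theorem}

\begin{IEEEproof}
The measures of mass at most $1$ form a compact convex set in the weak-$*$ topology of $C_0(G)^*$. In the first case let $\mathcal A$ be the set of probability measures of cost at most $D$, which is tight by Property~\ref{prop:L}. In the second let $\mathcal A=\{\sigma:|\sigma|\le1,\ \sigma(B)\ge p\}$. In both cases $\mathcal A$ is convex and closed.

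The families in $\mathcal A^H$ that satisfy \eqref{eq:dp} therefore form a nonempty compact convex set. The maps $\{P_t\}\mapsto\{P_{t+h}\}$, $h\in H$, are commuting continuous affine maps of this set into itself. By the Markov--Kakutani theorem \cite{Rudin} they have a common fixed point, which is a constant family. In the second case its mass may be less than $1$. We then add a multiple of an $\e$-private Laplace distribution, which preserves \eqref{eq:dp}.
\end{IEEEproof}

For a sum query over datasets of unbounded size, one can index the family by datasets and use the maps that add one record. Hence the lower bounds below also hold for mechanisms that see the whole dataset.

\section{From Resistance to Reconstruction to Staircase Noise}\label{sec:main}

We state the main theorem with an extra parameter $\e_0\ge0$, which gives credit for privacy that $P$ already has. With the supremum as in \eqref{eq:Lambda}, define
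\begin{align}
\Gamma_m(P,\e_0)\triangleq\sup\,\bigl|(\tau_{s_1}P\vee\dots\vee\tau_{s_j}P-e^{\e_0}P)_+\bigr|.
\end{align}
Note that $\Gamma_m(P,0)=\Lambda_m(P)-1$. We use the conventions $\infty\cdot0=0$ and $1/\infty=0$.

\begin{theorem}\label{thm:main}
Let $m\in\{1,2,\dots,\infty\}$.

(a) If $P$ is $(\e,\delta)$-private, then $\Gamma_m(P,\e)\le m\delta$ and $\Lambda_m(P)\le e^\e+m\delta$.

(b) Let $P$ be any distribution supported on a compact set $K$. Let $0\le\e_0<\e$ and put
\begin{align}
\delta=\frac{e^\e-e^{\e_0}}m,\qquad\eta=\frac{2\,\Gamma_m(P,\e_0)}{e^\e-e^{\e_0}},\qquad\rho=\frac{1+e^{\e_0-\e}}2.
\end{align}
If $\eta<1$, there is an $(\e,\delta)$-private distribution $F$ such that
\begin{align}
\TV(P,F)\le\eta\qquad\text{and}\qquad F\bigl(G\setminus(K+kS)\bigr)\le\eta\rho^k\quad\text{for all }k\ge0.\label{eq:close}
\end{align}
\end{theorem}

\begin{IEEEproof}
Part (a) follows from
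$P\vee\tau_{s_1}P\vee\dots\vee\tau_{s_j}P\le e^\e P+\sum_i(\tau_{s_i}P-e^\e P)_+$.

The idea of part (b) is as follows. We remove from $P$ the part that grows too quickly when it is replaced by a maximum of its translates. A submodularity argument shows that the remainder grows slowly under any number of such enlargements. A geometric mixture of the enlargements is then private on average over the shifts, and a minimax argument makes it private for every shift. The complete proof is in Appendix~\ref{app:main}.
\end{IEEEproof}

Two examples in $\Z^d$, with $S=\{0,\pm e_1,\dots,\pm e_d\}$, illustrate the theorem.

\begin{itemize}
\item \emph{The constant is sharp within a factor of $2$.} Let $P$ be the point mass at $0$, so that $\Gamma_\infty(P,0)=2d$. Every $\e$-private $F$ has $\TV(P,F)\ge2d/(e^\e+2d)$, and the theorem gives $4d/(e^\e-1)$.

\item \emph{Mass has to be removed.} Let $P$ put mass $1-1/d$ uniformly on a very large cube and mass $1/d$ on a distant point. Then $\Lambda_\infty(P)\le4$. But a measure $F\ge P$ with $\tau_sF\le e^\e F$ for all $s\in S$ has mass at least $d^{-1}\sum_xe^{-\e\|x\|_1}$, which is exponential in $d$.
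\end{itemize}

Theorem~\ref{thm:main} is not limited to large $\e$. For instance, to obtain pure privacy it is enough to bound the privacy loss with probability close to one, provided that the bound holds for all neighbors at once.

\begin{corollary}
Let $P$ have density $f$. Suppose that a compact set $K$ has $P(K)\ge1-\beta>0$, and that $f(x)\le e^{\e_0}f(x+s)$ for all $x\in K$ and $s\in S$. Then for every $\e>\e_0$ there is an $\e$-private $F$ with
\[
\TV(P,F)\le\beta+\frac{2\beta}{(1-\beta)(e^{\e-\e_0}-1)}.
\]
\end{corollary}

\begin{IEEEproof}
Let $P'$ be $P$ conditioned on $K$. Then $\tau_sP'\le e^{\e_0}P/P(K)$ for every $s\in S$, so $\Gamma_\infty(P',\e_0)\le e^{\e_0}\beta/(1-\beta)$. Apply Theorem~\ref{thm:main}(b) to $P'$. If $\eta\ge1$ there is nothing to prove.
\end{IEEEproof}

\section{Applications}\label{sec:app}

\subsection{Minimum Privacy Level for a Given Accuracy}

Let $p^*(\e,\delta)$ be the supremum of the success probability for $B$ over all $(\e,\delta)$-differentially private mechanisms. Put $\Lambda_m(B)\triangleq\inf\{\Lambda_m(P):P(B)=1\}$.

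\begin{theorem}\label{thm:threshold}
(a) For all $\e>0$ and $\delta\ge0$,
\begin{align}
1-\frac{2(\Lambda_m(B)-1)}{e^\e-1}\ \le\ p^*(\e,\delta)\ \le\ \frac{e^\e+m\delta}{\Lambda_m(B)}.\label{eq:sandwich}
\end{align}
The lower bound holds whenever $\delta\ge(e^\e-1)/m$, and the upper bound whenever $m\delta<\infty$.

(b) If $p^*(\e,\delta)\ge p>0$ with $\delta\le1$, and if $0<\beta<1$, then $p^*(\e+\log C,\,C\delta)\ge1-\beta$ for $C=6/(p\beta)$.

(c) Let $\lambda=\Lambda_\infty(B)$ and $\e^*(\beta)=\inf\{\e:p^*(\e,0)\ge1-\beta\}$. Then
\begin{align}
\log\lambda+\log(1-\beta)\ \le\ \e^*(\beta)\ \le\ \log\lambda+\log(2/\beta).
\end{align}
If $\vol(S)>0$, which always holds in $\Z^d$, then $\lambda$ is the magnification ratio
\begin{align}
\lambda=\inf\Bigl\{\frac{\vol(A+S)}{\vol(A)}:A\subseteq B\text{ compact},\ \vol(A)>0\Bigr\}.\label{eq:magn}
\end{align}
\end{theorem}

\begin{IEEEproof}
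See Appendix~\ref{app:oneshot}.
\end{IEEEproof}

Every query and accuracy set thus has a sharp threshold in $\e$. Raising the success probability from $1\%$ to $99\%$ costs an absolute additive constant in $\e$ and an absolute factor in $\delta$. The accuracy set does not have to be enlarged.

\subsection{Minimum Noise Magnitude and Noise Power in Any Norm}

Fix a norm $\|\cdot\|$ and $p\ge1$. Let $D_p^*(\e)$ be the minimum cost for $L(x)=\|x\|^p$ under $\e$-differential privacy. Moments are sensitive to rare large errors, so long shifts have to be weighted more heavily. For $r>0$ let $w_r(s)=\max\{1,\|s\|/r\}^p$, and define
\begin{align}
\lambda_p(r)\triangleq\inf_P\ \sup_{S_0}\ \Bigl|\bigvee_{s\in S_0}w_r(s)\,\tau_sP\Bigr|,\qquad r_p(y)\triangleq\inf\{r>0:\lambda_p(r)<y\}.
\end{align}
Here $P$ ranges over distributions on $\{\|x\|\le r\}$, and $S_0$ over finite subsets of $S$ that contain $0$.

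\begin{theorem}\label{thm:moment}
Let $c_p=\sum_{k\ge0}(k+1)^p2^{-k}$, so that $c_1=4$ and $c_2=12$. For all $\e>\log2$,
\begin{align}
\tfrac12\,r_p(2^{p+1}e^\e)^p\ \le\ D_p^*(\e)\ \le\ c_p\,r_p(e^\e/2)^p.
\end{align}
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:oneshot}.
\end{IEEEproof}

The two bounds agree up to a constant factor and a constant shift in $\e$, both depending only on $p$. As a check, let $S=[-\Delta,\Delta]$ and $r\le\Delta$. Uniform noise and disjoint translates show that $\lambda_p(r)=\Theta((\Delta/r)^{p+1})$. Hence $D_p^*(\e)=\Theta(\Delta^pe^{-p\e/(p+1)})$ as $\e\to\infty$, which for $p=1,2$ gives the rates of \cite{GV}.

\section{Extension to Many Queries}\label{sec:many}

\subsection{Problem Formulation}

There are now $n$ queries with values in $G$. Adding a record changes each of them by an arbitrary element of a compact set $\cV$. We assume that $0\in\cV$ and that $\cV=c-\cV$ for some $c$. The main examples are $\cV=[-\Delta,\Delta]$ and, for counting queries, $\cV=\{0,1\}$. The sensitivity set is $S=\cV^n\cup(-\cV)^n\subset G^n$, and the cost function is $L_n(x)=\frac1n\sum_iL(x_i)$.

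\begin{definition}
Let $E\in[0,\infty]$. A pair $(R,D)$ is \emph{$E$-achievable} if there are $(\e_n,\delta_n)$-differentially private mechanisms for $n$ queries, with costs $D_n$, such that $\limsup\e_n/n\le R$, $\limsup D_n\le D$, and
\begin{itemize}
\item $\delta_n\to0$ and $\liminf\frac1n\log(1/\delta_n)\ge E$, if $E<\infty$;
\item $\delta_n=0$, if $E=\infty$.
\end{itemize}
\end{definition}

\subsection{The Optimal Tradeoff}

Call a distribution on $G$ \emph{regular} if it has compact support and a bounded density. Let $h$ denote entropy with respect to $\vol$, with $h=-\infty$ for laws that have no density. For regular $P$ define
\begin{align}
g_E(P)\triangleq\sup\bigl\{h(X+V)-h(X):\ X\sim P,\ V\in\cV,\ I(X;V)\le E\bigr\}.\label{eq:g}
\end{align}
The supremum is over joint laws of $(X,V)$. It is finite and nonnegative.

\begin{theorem}\label{thm:coding}
For every $E\in[0,\infty]$, the set of $E$-achievable pairs is the closure of
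\begin{align}
\Bigl\{(R,D):\ R\ge g_E(P)\ \text{ and }\ D\ge\int L\,dP\ \text{ for some regular }P\Bigr\}.\label{eq:region}
\end{align}
\end{theorem}

\begin{IEEEproof}
For achievability, we restrict $P^{\otimes n}$ to its typical set, bound $\Lambda_m$ by a large deviation argument, and apply Theorem~\ref{thm:main}. For the converse, we build a reconstruction attack adapted to the empirical distribution of the noise. The complete proof is in Appendix~\ref{app:coding}.
\end{IEEEproof}

In \eqref{eq:g} the record is allowed to depend on the noise, although in the mechanism the two are independent. A dependence of $I(X;V)$ per coordinate arises by chance with probability about $e^{-nI(X;V)}$. It can be ignored only when this probability is below $\delta$.

The two ends of the range of $E$ have simpler descriptions. For $\theta\ge0$ and for an arbitrary noise law $P$, let
\begin{align}
\chi(\theta)\triangleq\sup_A\frac{\int_Ae^{-\theta L}\,d\vol}{\vol(A+\cV)},\qquad
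C(P)\triangleq\sup_VI(V;V+X).
\end{align}
Here $A$ ranges over compact sets of positive volume, and $V\in\cV$ is independent of $X\sim P$. Thus $C(P)$ is the capacity of the additive channel with inputs in $\cV$.

\begin{theorem}\label{thm:ends}
(a) The pair $(R,D)$ is $\infty$-achievable if and only if
\begin{align}
R\ge R_\infty(D)\triangleq\sup_{\theta\ge0}\,[-\theta D-\log\chi(\theta)].
\end{align}
Moreover, for every $n$, an $\e$-differentially private mechanism of cost at most $D$ has $\e\ge nR_\infty(D)$.

(b) The set of $0$-achievable pairs is the closure of $\{(R,D):R\ge C(P)\text{ and }D\ge\int L\,dP\text{ for some }P\}$. If $\cV=-\cV$, these pairs remain achievable when each query is chosen after seeing the earlier answers.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:coding}.
\end{IEEEproof}

Consider counting queries with real-valued answers and mean squared error $D>0$. By part (b), the optimal value of $\e/n$ is the least capacity of a channel with inputs $\pm1$ and noise power at most $4D$. This is the function computed by Shamai and Verd\'u \cite{SV}.

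\subsection{Real-Valued Queries}

\begin{corollary}\label{cor:real}
Let $G=\R$ and $\cV=[-\Delta,\Delta]$.

(a) For $L(x)=|x|$ and $D>0$, we have $R_\infty(D)=(1+D/\Delta)\log(1+\Delta/D)-1$.

(b) For $L(x)=x^2$, the optimal curve under pure privacy is
\begin{align}
R=u\,(1-M(u)),\qquad D=\frac{\Delta^2M(u)}{\bigl(\int_0^1(e^{u(1-y^2)}-1)\,dy\bigr)^2},\qquad u>0,
\end{align}
where $M(u)=\int_0^1y^2e^{-uy^2}dy\big/\int_0^1e^{-uy^2}dy$. As $R\to0$, $D\sim\Delta^2/(3R^2)$.

(c) For $L(x)=x^2$ and every $E\in[0,\infty]$, the least achievable $D$ is asymptotic to $\frac2{\pi e}\Delta^2e^{-2R}$ as $R\to\infty$. In contrast, if independent noise with a fixed law achieves $(R,D)$, even with $E=0$, then $D\ge\frac1{10}\Delta^2e^{-2R/3}$.
\end{corollary}

\begin{IEEEproof}
See Appendix~\ref{app:real}.
\end{IEEEproof}

The optimal $P$ is a truncated Laplace distribution in (a) and a truncated Gaussian in (b). Taking $P$ uniform, which corresponds to the $\ell_\infty$ staircase mechanism of \cite{KSW}, gives noise power $\Delta^2/(3(e^R-1)^2)$. For large $R$ this has the optimal exponent but not the optimal constant.

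\section{Conclusion}\label{sec:conc}

For queries with unbounded range, differential privacy and resistance to reconstruction permit the same accuracy, up to an additive constant in $\e$ and a constant factor in $\delta$. This identifies the optimal privacy level of an arbitrary vector query in the low privacy regime, and it gives the exact tradeoff for many queries.

Two limitations remain. For a single vector query, the additive constant in Theorem~\ref{thm:threshold} makes the threshold informative only when $\e$ is not small. Also, Theorem~\ref{thm:main} is an existence result, and we do not give an efficient sampler for general $S$.

\appendices

\section{Proof of Theorem \ref{thm:main}(b)}\label{app:main}

\subsection{Outline of Proof}
\begin{itemize}
\item Step 1 finds a class of measures that is closed under taking maxima of translates.
\item Step 2 trims $P$ to a member of this class and bounds its growth.
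\item Step 3 builds the staircase and proves \eqref{eq:close}.
\item Step 4 proves privacy on average over the shifts.
\item Step 5 passes from the average to every shift.
\end{itemize}

\subsection{Step 1}

A \emph{dilation} is a map on finite nonnegative measures of the form
\[
T\sigma=\sigma\vee c_1\tau_{s_1}\sigma\vee\dots\vee c_j\tau_{s_j}\sigma,\qquad c_i>0,\ s_i\in S.
\]
Dilations are monotone, positively homogeneous and countably subadditive. They commute with translations and satisfy $T(\sigma\vee\sigma')=T\sigma\vee T\sigma'$.

Fix $\alpha>1$ and a random dilation $\bT$ that takes finitely many values. Define
\[
\Psi(\sigma)\triangleq\E|\bT\sigma|-\alpha|\sigma|.
\]
Monotonicity gives $T(\sigma\wedge\sigma')\le T\sigma\wedge T\sigma'$. Also $|a\vee b|+|a\wedge b|=|a|+|b|$ for any two measures $a,b$. Therefore
\begin{align}
\Psi(\sigma\vee\sigma')+\Psi(\sigma\wedge\sigma')\le\Psi(\sigma)+\Psi(\sigma').\label{eq:submod}
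\end{align}
Call $\mu$ \emph{stable} if $\Psi(\mu)\le\Psi(\sigma)$ for all $0\le\sigma\le\mu$.

\begin{lemma}\label{lem:stable}
If $\mu$ is stable, then $T\mu$ is stable for every dilation $T$.
\end{lemma}

\begin{IEEEproof}
If $\mu'$ is stable and $\sigma$ is arbitrary, \eqref{eq:submod} gives
\begin{align}
\Psi(\sigma\vee\mu')\le\Psi(\sigma)+\Psi(\mu')-\Psi(\sigma\wedge\mu')\le\Psi(\sigma).\label{eq:join}
\end{align}
Since $\Psi$ is homogeneous and translation invariant, each of $\mu,c_1\tau_{s_1}\mu,\dots,c_j\tau_{s_j}\mu$ is stable. Start from any $\sigma\le T\mu$ and take the maximum with these measures one at a time. By \eqref{eq:join}, $\Psi$ never increases, and the final measure is $T\mu$.
\end{IEEEproof}

\subsection{Step 2}

Write the measures $0\le\sigma\le P$ as $\sigma=\phi P$ with $0\le\phi\le1$. The map $\phi\mapsto\Psi(\phi P)$ is convex and norm continuous on a closed, bounded, convex subset of $L^2(P)$. So it attains its minimum. Let $\mu\le P$ be a minimizer. It is stable.

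Let $\bT_1,\bT_2,\dots$ be independent copies of $\bT$, and put
\[
\mu_0=\mu,\qquad\mu_k=\E[\bT_k\cdots\bT_1\mu],\qquad v_k=|\mu_k|.
\]
The measures $\mu_k$ increase with $k$, and $\mu_k$ is supported on $K+kS$. By subadditivity and homogeneity,
\begin{align}
\E[\bT\mu_k]\le\mu_{k+1}.\label{eq:next}
\end{align}

By Lemma~\ref{lem:stable}, every realization of $\bT_{k+1}\cdots\bT_1\mu$ is stable. It dominates $\bT_k\cdots\bT_1\mu$, so its value of $\Psi$ is no larger. Taking expectations,
\[
v_{k+2}-\alpha v_{k+1}\le v_{k+1}-\alpha v_k.
\]
Also $v_1-\alpha v_0=\Psi(\mu)\le\Psi(0)=0$. By induction, for all $k\ge0$,
\begin{align}
v_{k+1}-v_k\le\alpha^k(v_1-v_0)\qquad\text{and}\qquad v_k\le\alpha^kv_0.\label{eq:growth}
\end{align}
Finally, the inequality $\Psi(\mu)\le\Psi(P)$ can be rearranged as
\begin{align}
(v_1-v_0)+(\alpha-1)(1-v_0)\le\E|\bT P|-1.\label{eq:budget}
\end{align}

\subsection{Step 3}

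Fix a finitely supported distribution $\nu$ on $S$. We now choose $\bT$, with all weights $c_i$ equal to $e^{-\e_0}$. If $m<\infty$, its shifts $s_1,\dots,s_m$ are independent samples from $\nu$. If $m=\infty$, it is deterministic, and its shifts are all the points in the support of $\nu$. In both cases $\E|\bT P|-1\le e^{-\e_0}\Gamma_m(P,\e_0)$.

Let $\kappa=e^{\e-\e_0}$ and $\alpha=(1+\kappa)/2$. Then $\kappa-\alpha=\alpha-1$ and $\alpha/\kappa=\rho$. Put $u=1-v_0$ and $a=(v_1-v_0)/(\alpha-1)$. By \eqref{eq:budget}, $a+u\le\eta$. Define the staircase
\begin{align}
F_0\triangleq(1-\kappa^{-1})\sum_{k\ge0}\kappa^{-k}\mu_k=\mu+\sum_{k\ge1}\kappa^{-k}(\mu_k-\mu_{k-1}).\label{eq:stair}
\end{align}
By \eqref{eq:growth}, the terms of the last sum with index greater than $k$ have total mass at most
\[
\sum_{j>k}\kappa^{-j}\alpha^{j-1}(v_1-v_0)=a\rho^k.
\]
In particular $0<1-u\le|F_0|\le1+a$. Let $F_\nu=F_0/|F_0|$.

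Both $P$ and $F_\nu$ dominate $\mu/(1+a)$, whose mass is $(1-u)/(1+a)\ge1-\eta$. So $\TV(P,F_\nu)\le\eta$. The mass of $F_\nu$ outside $K+kS$ is at most $a\rho^k/(1-u)$, and $a\le\eta-u\le\eta(1-u)$. Hence $F_\nu$ satisfies \eqref{eq:close}. Moreover, \eqref{eq:next} and the first form of \eqref{eq:stair} give
\begin{align}
\E[\bT F_\nu]\le\kappa F_\nu.\label{eq:super}
\end{align}

\subsection{Step 4}

Write $d_s(F)=|(\tau_sF-e^\e F)_+|$. We claim that
\begin{align}
\sum_s\nu(s)\,d_s(F_\nu)\le\delta.\label{eq:avg}
\end{align}
For $m=\infty$ this is immediate from \eqref{eq:super}. For finite $m$ we use the following lemma.

\begin{lemma}\label{lem:max}
If $Z_1,\dots,Z_m\ge0$ are independent and identically distributed and $\E\max_iZ_i\le b$, then $\E(Z_1-b)_+\le b/m$.
\end{lemma}

\begin{IEEEproof}
Let $y(z)=m\Pr[Z_1>z]$, which is nonincreasing. Since $(1-x)^m\le1/(1+mx)$ on $[0,1]$, we have $\Pr[\max_iZ_i>z]\ge y(z)/(1+y(z))$. This is at least $y(b)/(1+y(b))$ for $z<b$, and at least $y(z)/(1+y(b))$ for $z\ge b$. Integrating over $z\ge0$ gives
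\[
b\ge\frac{b\,y(b)+m\,\E(Z_1-b)_+}{1+y(b)},
\]
which is the claim.
\end{IEEEproof}

By \eqref{eq:super}, for each $s$ in the support of $\nu$ the measure $\tau_sF_\nu$ has a density $r_s$ with respect to $F_\nu$. For $F_\nu$-almost every $x$, \eqref{eq:super} then says that
\[
\E\max_{i\le m}\,(r_{s_i}(x)-e^{\e_0})_+\le e^\e-e^{\e_0}.
\]
Lemma~\ref{lem:max} with $b=e^\e-e^{\e_0}$ gives $\sum_s\nu(s)(r_s(x)-e^\e)_+\le\delta$. Integrating against $F_\nu$ proves \eqref{eq:avg}.

\subsection{Step 5}

Let $\mathcal C$ be the set of probability measures that satisfy \eqref{eq:close}. It is convex and tight. It is weakly closed, because total variation distance and the mass of an open set are weakly lower semicontinuous. So it is weakly compact.

Each $d_s$ is convex and weakly lower semicontinuous, being a supremum of continuous linear functionals. For finite $S_0\subseteq S$, the minimax theorem \cite{Sion} therefore applies, with $\nu$ ranging over distributions on $S_0$. Together with \eqref{eq:avg} it gives
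\[
\min_{F\in\mathcal C}\max_{s\in S_0}d_s(F)=\sup_\nu\min_{F\in\mathcal C}\sum_s\nu(s)\,d_s(F)\le\delta.
\]
Thus the closed sets $\{F\in\mathcal C:d_s(F)\le\delta\}$, $s\in S$, have the finite intersection property. By compactness they have a common point $F$. This completes the proof.

\section{Proofs of Theorem \ref{thm:threshold} and Theorem \ref{thm:moment}}\label{app:oneshot}

\begin{IEEEproof}[Proof of Theorem \ref{thm:threshold}]
(a) For the lower bound, apply Theorem~\ref{thm:main}(b) with $\e_0=0$ to distributions on $B$. For the upper bound, Theorem~\ref{thm:indep} lets us consider an $(\e,\delta)$-private $P$ with $P(B)=p>0$. Its conditional law on $B$ is at most $P/p$. Hence $\Lambda_m(B)\le\Lambda_m(P)/p\le(e^\e+m\delta)/p$.

(b) Take $m=\lceil e^\e/\delta\rceil$, with $m=\infty$ if $\delta=0$. By (a), $\Lambda_m(B)\le3e^\e/p$. Since $C\delta\ge(Ce^\e-1)/m$, the lower bound in (a) applies to $(\e+\log C,C\delta)$ with the same $m$. The failure probability is at most
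\[
\frac{2(3e^\e/p-1)}{Ce^\e-1}\le\frac6{pC}=\beta.
\]

(c) The bounds on $\e^*(\beta)$ follow from (a) with $\delta=0$ and $m=\infty$. In \eqref{eq:magn}, the uniform distribution on $A$ shows that $\lambda$ is at most the infimum.

For the reverse inequality, let $P(B)=1$ and $\Lambda=\Lambda_\infty(P)<\infty$. The finite maxima of the measures $\tau_sP$, $s\in S$, form a directed family. Its least upper bound $Q$ has mass $\Lambda$. If $\vol(N)=0$, Fubini's theorem gives
\[
P(N)\vol(S)\le\int_SQ(N+s)\,ds=0.
\]
So $P$ has a density $f$, which we take to vanish outside $B$, and $Q$ has a density $q$.

Let $A_z=\{f>z\}$ and $U_z=\{q>z\}$. Then $\int_0^\infty\vol(A_z)\,dz=1$ and $\int_0^\infty\vol(U_z)\,dz=\Lambda$. Hence some $z>0$ has $\vol(A_z)>0$ and $\vol(U_z)\le\Lambda\vol(A_z)$. For each $s\in S$, the set $A_z+s$ lies in $U_z$ up to a null set. Let $A\subseteq A_z$ be a compact set of Lebesgue density points of $A_z$. Every point of $A+S$ is then a density point of $U_z$, so $\vol(A+S)\le\vol(U_z)$. We can take $\vol(A)$ arbitrarily close to $\vol(A_z)$, and \eqref{eq:magn} follows. In $\Z^d$, simply take $A=A_z$.
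\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:moment}]
\emph{Lower bound.} Let $D>D_p^*(\e)$ and $r=(2D)^{1/p}$. By Theorem~\ref{thm:indep} there is an $\e$-private $F$ of cost at most $D$. Let $P$ be $F$ conditioned on $\{\|x\|\le r\}$. Markov's inequality gives $P\le2F$, so $\tau_sP\le2e^\e F$ for all $s\in S$. On the support of $\tau_sP$ we have $w_r(s)\le(1+\|x\|/r)^p$. By Minkowski's inequality,
\[
\lambda_p(r)\le2e^\e\int(1+\|x\|/r)^p\,F(dx)\le2e^\e(1+2^{-1/p})^p<2^{p+1}e^\e.
\]
Thus $r_p(2^{p+1}e^\e)^p\le2D$.

\emph{Upper bound.} Let $\lambda_p(r)<e^\e/2$, and choose $P$ that witnesses this. Fix a finite $S_0\subseteq S$ containing $0$, and put
\[
T\sigma=\bigvee_{s\in S_0}w_r(s)\tau_s\sigma,\qquad T_0\sigma=\bigvee_{s\in S_0}\tau_s\sigma.
\]
Apply Steps 1 and 2 of Appendix~\ref{app:main} with $\bT=T$ and $\alpha=e^\e/2$. Since $\Psi(P)<0$, the minimizer $\mu$ is not zero. By \eqref{eq:growth}, $|T^k\mu|\le\alpha^k|\mu|$.

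Let $F$ be the normalization of $\sum_{k\ge0}e^{-k\e}T_0^k\mu$, a finite measure of mass at least $|\mu|$. Then $T_0F\le e^\e F$. On the support of $\tau_{s_1+\dots+s_k}\mu$ we have
\[
\|x\|^p\le\Bigl(r+\sum_i\|s_i\|\Bigr)^p\le(k+1)^pr^p\prod_iw_r(s_i).
\]
Taking the maximum over $s_1,\dots,s_k\in S_0$ gives $\int\|x\|^p\,d(T_0^k\mu)\le(k+1)^pr^p|T^k\mu|$. So $F$ has cost at most $c_pr^p$.

The distributions of cost at most $c_pr^p$ form a weakly compact set. As in Step 5 of Appendix~\ref{app:main}, one of them satisfies $\tau_sF\le e^\e F$ for all $s\in S$.
\end{IEEEproof}

\section{Proofs of Theorem \ref{thm:coding} and Theorem \ref{thm:ends}}\label{app:coding}

\subsection{Outline of Proof}

Write $\mathcal R_E$ for the closure of \eqref{eq:region}.
\begin{itemize}
\item Step 1 shows that every pair in $\mathcal R_E$ is $E$-achievable.
\item Steps 2 and 3 prove the converse for $E<\infty$.
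\item Step 4 proves the converse for $E=\infty$, and Theorem~\ref{thm:ends}(a).
\item Step 5 proves Theorem~\ref{thm:ends}(b).
\end{itemize}

We use the Donsker--Varadhan formula \cite{DZ},
\[
\KL(\pi\|\pi')=\sup_\phi\Bigl[\int\phi\,d\pi-\log\int e^\phi\,d\pi'\Bigr],
\]
where $\phi$ ranges over bounded continuous functions. It has two consequences that we need. Mutual information is weakly lower semicontinuous. If $Y$ lies in a compact box $\Omega\subset G$, then $h(Y)=\inf_q\E[-\log q(Y)]$, where $q$ ranges over continuous positive probability densities on $\Omega$.

\subsection{Step 1}

The achievable set is closed, by a diagonal argument. So it suffices to fix a regular $P$ and $\xi>0$, and to achieve $(g+3\xi,\int L\,dP)$, where $g=g_E(P)$. Let $P$ have density $f$, entropy $h_0$ and support $K$. Let $\Omega$ be a box containing $K+\cV$.

Every probability measure $\pi$ on $K\times\cV$ satisfies a strict inequality of one of three kinds.

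\begin{enumerate}
\item[(i)] Suppose that the first marginal of $\pi$ is not $P$. Then there is a continuous $\psi$ on $K$ with $\int\psi\,dP=0$ and $\int\psi(x)\,d\pi>1$.

\item[(ii)] Suppose that the first marginal is $P$ and the mutual information of $\pi$ exceeds $E$. Then there are $E_\pi>E$ and a continuous $\phi$ such that $\int e^{\phi(x,v)}P(dx)=1$ for all $v$, and $\int\phi\,d\pi>E_\pi$. To see this, take a nearly optimal $\phi_0$ in the Donsker--Varadhan formula for the mutual information, put $\phi(x,v)=\phi_0(x,v)-\log\int e^{\phi_0(x',v)}P(dx')$, and use Jensen's inequality.

\item[(iii)] Otherwise $h(X+V)\le h_0+g$ under $\pi$. Then there is a continuous positive density $q$ on $\Omega$ with $-\int\log q(x+v)\,d\pi<h_0+g+\xi$.
\end{enumerate}

Each strict inequality defines a weakly open set. By compactness, finitely many of these sets, say $N$, cover all probability measures on $K\times\cV$. If $E<\infty$, choose $E'>E$ no larger than any $E_\pi$ used in the cover. If $E=\infty$, kind (ii) does not occur.

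Let $A_n$ be the set of $x\in K^n$ such that $\frac1n\sum_i\log f(x_i)\le-h_0+\xi$ and $\frac1n\sum_i\psi(x_i)\le1$ for every $\psi$ in the cover. By the law of large numbers, $P^{\otimes n}(A_n)\to1$. Let $P_n$ be $P^{\otimes n}$ conditioned on $A_n$, so that $P_n\le2P^{\otimes n}$ for large $n$. Let $Q_n$ be the sum of the measures with densities $q^{\otimes n}$, over all $q$ in the cover. Then $|Q_n|\le N$.

Fix $v\in\cV^n$. For $x\in A_n$, the empirical distribution of the pairs $(x_i,v_i)$ lies in a set of kind (ii) or (iii). By Markov's inequality applied to $\exp\sum_i\phi(x_i,v_i)$, kind (ii) has $P^{\otimes n}$-probability at most $Ne^{-nE'}$. For kind (iii),
\[
f^{\otimes n}(x)\le e^{-n(h_0-\xi)}\le e^{n(g+2\xi)}q^{\otimes n}(x+v).
\]
Therefore
\[
\bigl|(\tau_vP_n-2e^{n(g+2\xi)}Q_n)_+\bigr|\le2Ne^{-nE'}.
\]
Since $-\cV=\cV-c$, the same bound holds for all $v\in(-\cV)^n$ with one fixed translate of $Q_n$. It follows that
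\begin{align}
\Lambda_m(P_n)-1\le4Ne^{n(g+2\xi)}+2mNe^{-nE'},
\end{align}
where the last term is absent if $E=\infty$.

Apply Theorem~\ref{thm:main}(b) to $P_n$, with $\e_0=0$ and $\e_n=n(g+3\xi)$. If $E=\infty$, take $m=\infty$, so that $\delta_n=0$. Otherwise fix $E''\in(E,E')$ and take $m=\lceil e^{\e_n+nE''}\rceil$, so that $\delta_n\le e^{-nE''}$. In both cases $\eta_n\to0$, and $\rho\le3/4$ for large $n$. We obtain $(\e_n,\delta_n)$-private distributions $F_n$.

By Property~\ref{prop:L}, on $K^n+kS$ the cost $L_n$ is bounded by a polynomial in $k$ that does not depend on $n$. Hence \eqref{eq:close} gives
\[
\int L_n\,dF_n\le\int L_n\,dP_n+O(\eta_n)\longrightarrow\int L\,dP.
\]

\subsection{Step 2}

Let $E<\infty$, let $(R,D)$ be $E$-achievable, and fix $\xi\in(0,1/2)$. By Theorem~\ref{thm:indep} we may assume that the $n$th mechanism adds a noise vector $(X_1,\dots,X_n)$ whose law does not depend on the query output. Its coordinates may be dependent. In this step we extract a regular distribution $P'$ from these vectors.

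The distributions on $G$ of cost at most $D+\xi$ form a weakly compact set. By Markov's inequality, for large $n$ the empirical distribution $\hat P_n$ of $X_1,\dots,X_n$ lies in this set with probability bounded away from $0$. Hence the set contains a point $P$ such that
\begin{align}
\limsup_n\Pr[\hat P_n\in\mathcal U]>0\quad\text{for every weak neighborhood $\mathcal U$ of $P$}.\label{eq:cluster}
\end{align}
Indeed, otherwise it would be covered by finitely many neighborhoods whose probabilities tend to $0$.

Choose $\ell\ge(D+\xi)/\xi$ with $P(L=\ell)=0$. Put $K=\{L\le\ell\}$ and $\alpha=P(K)\ge1-\xi$. Conditioning $P$ on $K$ does not increase its cost. Let $N$ be uniform on a small cube around $0$, or $N=0$ if $G=\Z^d$. Let $P'$ be the convolution of the conditioned law with the law of $N$. Then $P'$ is regular, and its cost is at most $D+2\xi$ if the cube is small enough. We will show that
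\begin{align}
(1-\xi)\,g_E(P')\le R+\omega+\xi,\qquad\text{where }\omega\triangleq\xi-\xi\log\xi-\log(1-\xi).\label{eq:goal}
\end{align}
Letting $\xi\to0$ then gives $(R,D)\in\mathcal R_E$.

Let $X'\sim P'$ and $V\in\cV$ satisfy $I\triangleq I(V;X')\le E$. Put $Y=X'+V$ and $J=I(V;Y)$. Since $h(Y|V)=h(X'|V)=h(X')-I$ is finite,
\[
h(Y)-h(X')=J-I.
\]
We simplify $V$ in two ways. First, round it to a fine finite net of $\cV$. Second, with a small probability replace it by an independent copy. Neither operation increases $I$, and the second strictly decreases it if $I>0$. By lower semicontinuity, $J$ decreases by an arbitrarily small amount. So for \eqref{eq:goal} it suffices to prove
\begin{align}
\alpha(J-I)\le R+\omega+\xi\label{eq:goal2}
\end{align}
when $V$ takes finitely many values and either $I<E$ or $I=E=0$.

\subsection{Step 3}

We use a change of measure in the spirit of Dueck and K\"orner \cite{DK}. Let $\nu$ be the law of $V$, restricted to its support. Let $W(\cdot|z)$ be the conditional law of $V$ given $X'=z$, with $W=\nu$ if $E=0$. Let
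\[
U(v|y)=(1-\xi)\Pr[V=v\,|\,Y=y]+\xi\nu(v).
\]
We fix versions of $W$ and $U$ that are probability vectors at every point of $G$.

Let $Z_i=X_i+N_i$, where the $N_i$ are independent copies of $N$. The law of $Z=(Z_1,\dots,Z_n)$ is still $(\e_n,\delta_n)$-private. Let $W_i=W(\cdot|Z_i)$ if $X_i\in K$, and $W_i=\nu$ otherwise. Given all the $X_i$ and $N_i$, draw $V_i\sim W_i$ independently. Define
\[
\mathsf A=\sum_i\log\frac{W_i(V_i)}{\nu(V_i)},\qquad\mathsf B=\sum_i\log\frac{U(V_i|Z_i+V_i)}{\nu(V_i)}.
\]

Let $M>0$. For each $v$ in the support of $\nu^{\otimes n}$, apply \eqref{eq:dp} to the shift $v$ and the function
\[
\phi_v(y)=\min\Bigl\{1,\frac{U^{\otimes n}(v|y)}{M\nu^{\otimes n}(v)}\Bigr\}.
\]
Multiply by $M\nu^{\otimes n}(v)$ and sum over $v$. Since $\sum_vU^{\otimes n}(v|y)=1$, we get the second inequality in
\begin{align}
\E\bigl[e^{-\mathsf A}\min\{M,e^{\mathsf B}\}\bigr]\le\sum_v\E\min\bigl\{M\nu^{\otimes n}(v),\,U^{\otimes n}(v|Z+v)\bigr\}\le e^{\e_n}+M\delta_n.\label{eq:attack}
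\end{align}
The first inequality follows by writing the expectation over $V_1,\dots,V_n$ as a sum.

Now condition on $X_1,\dots,X_n$. The terms of $\mathsf A$ are then independent with uniformly bounded variances, and so are the terms of $\mathsf B$. Write $a(X_i)$ and $b(X_i)$ for their means. Outside $K$ we have $a=0$ and $b\ge\log\xi$. On $K$, each of $a$ and $b$ is a bounded function averaged over $N$, so it is bounded and continuous there. Moreover,
\[
\int_Ka\,dP=\alpha I,\qquad\int_Kb\,dP\ge\alpha J+\log(1-\xi).
\]
The boundary of $K$ is $P$-null. Hence the integrals of $a\mathbf 1_K$ and of $b\mathbf 1_K+(\log\xi)\mathbf 1_{G\setminus K}$, as functions of the distribution, are weakly continuous at $P$.

If $E>0$, choose $I'$ with $\alpha I<I'<\min\{E,\alpha I+\xi\}$. If $E=0$, then $\mathsf A=0$ identically, and we put $I'=0$. In both cases $\delta_n=o(e^{-nI'})$. By \eqref{eq:cluster} and Chebyshev's inequality, there is $c_0>0$ such that for infinitely many $n$,
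\[
\Pr\bigl[\mathsf A\le nI'\text{ and }\mathsf B\ge n(\alpha J-\omega)\bigr]\ge c_0.
\]
Taking $M=e^{n(\alpha J-\omega)}$ in \eqref{eq:attack} gives $M(c_0e^{-nI'}-\delta_n)\le e^{\e_n}$ for these $n$. Hence $\alpha J-\omega-I'\le R$, which implies \eqref{eq:goal2}.

\subsection{Step 4}

Let $f\ge0$ be lower semicontinuous on $G$, and put $f^{\cV}(y)=\sup_{v\in\cV}f(y-v)$. This function is also lower semicontinuous, and $\{f^{\cV}>z\}=\{f>z\}+\cV$. Apply the definition of $\chi$ to compact subsets of the open set $\{f>z\}$, and integrate over $z$. This gives
\[
\int fe^{-\theta L}\le\chi(\theta)\int f^{\cV}.
\]
Applying this inequality to one coordinate at a time, we obtain for lower semicontinuous $f\ge0$ on $G^n$
\begin{align}
\int fe^{-n\theta L_n}\le\chi(\theta)^n\int\sup_{v\in\cV^n}f(y-v)\,dy.\label{eq:tensor}
\end{align}

Given an $\e$-differentially private mechanism of cost at most $D$, let $F$ be the noise provided by Theorem~\ref{thm:indep}. Convolve $F$ with a continuous compactly supported density. The result has a continuous density $f$ with $f(y-v)\le e^\e f(y)$ for all $y$ and all $v\in\cV^n$. So the right side of \eqref{eq:tensor} is at most $\chi(\theta)^ne^\e$. Shrink the convolution kernel to a point and use Jensen's inequality:
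\[
e^{-n\theta D}\le\int e^{-n\theta L_n}\,dF\le\chi(\theta)^ne^\e.
\]
Thus $\e\ge nR_\infty(D)$. Passing to the limit for each fixed $\theta$ shows that every $\infty$-achievable pair has $R\ge R_\infty(D)$.

In view of Step 1, it remains to show that $R\ge R_\infty(D)$ implies $(R,D)\in\mathcal R_\infty$. First, $g_\infty$ is convex. Indeed, let $P$ be a mixture of two regular laws. Given $(X,V)$ with $X\sim P$, draw the mixture label $\iota$ from its conditional law given $X$, independently of $V$. With $Y=X+V$, data processing gives $I(\iota;Y)\le I(\iota;X)$. Hence $h(Y)-h(X)\le h(Y|\iota)-h(X|\iota)$, as required.

So $\mathcal R_\infty$ is closed, convex, closed under increasing either coordinate, and contained in the nonnegative quadrant. If $(R,D)\notin\mathcal R_\infty$, separation gives $\theta\ge0$ such that
\begin{align}
R+\theta D<\inf_P\Bigl[g_\infty(P)+\theta\int L\,dP\Bigr].\label{eq:sep}
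\end{align}
(A separating functional that does not involve $R$ can be perturbed to one that does, since $g_\infty\ge0$.) For compact $A$ of positive volume, let $P$ have density proportional to $\mathbf 1_Ae^{-\theta L}$. Since $h(X+V)\le\log\vol(A+\cV)$,
\begin{align}
g_\infty(P)+\theta\int L\,dP\le\log\frac{\vol(A+\cV)}{\int_Ae^{-\theta L}}.\label{eq:gibbs}
\end{align}
Therefore the right side of \eqref{eq:sep} is at most $-\log\chi(\theta)$, and $R<R_\infty(D)$. This completes the proofs of Theorem~\ref{thm:coding} and Theorem~\ref{thm:ends}(a).

\subsection{Step 5}

For regular $P$ we have $g_0(P)=C(P)$. Now let $P$ be arbitrary, with finite cost and capacity. Let $P_K$ be $P$ conditioned on a sublevel set $K$ of $L$, and let $\alpha=P(K)$. Revealing whether $X\in K$ adds at most the binary entropy $H_2(\alpha)$ to the mutual information. So $\alpha C(P_K)\le C(P)+H_2(\alpha)$. Smoothing $P_K$ as in Step 2 makes it regular, does not increase its capacity, and changes its cost by arbitrarily little. Letting $\alpha\to1$ gives $(C(P),\int L\,dP)\in\mathcal R_0$. This proves the first claim of Theorem~\ref{thm:ends}(b).

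For adaptive queries we give an explicit mechanism. Let $P$ be regular, with density $f$ and capacity $C$, and let $\Omega$ be as in Step 1. Kemperman's theorem \cite{Kem} provides a distribution $Q^*$ with $\KL(\tau_vP\|Q^*)\le C$ for all $v\in\cV$. We may assume that $Q^*$ has a density on $\Omega$, since restricting to that part and normalizing only lowers the divergences. For $\xi\in(0,1/2)$, let $q$ be the density of $(1-\xi)Q^*+\xi\,\mathrm{Unif}(\Omega)$.

The mechanism draws its noise vector in advance. It uses $f^{\otimes n}$ with probability $1-1/n$, and $q^{\otimes n}$ with probability $1/n$. Its cost tends to $\int L\,dP$.

Fix the analyst's randomness and two neighboring datasets. For a transcript $y$, let $t_i(y)$ and $t_i'(y)$ be the true answers to the $i$th query on the two datasets. They depend only on $y_1,\dots,y_{i-1}$, so the maps $y\mapsto y-t(y)$ and $y\mapsto y-t'(y)$ are bijections that preserve volume.

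Under the first dataset with noise $x\sim f^{\otimes n}$, the difference $v_i=t_i-t_i'\in\cV$ is determined by $x_1,\dots,x_{i-1}$. Put $\zeta_i=\log(f(x_i)/q(x_i+v_i))$. Given the past, $\zeta_i$ has mean at most $C+2\xi$, is bounded above by a constant, and satisfies $\E e^{-\zeta_i}\le1$. So its conditional variance is uniformly bounded. By Chebyshev's inequality for martingales, except with probability $O(1/n)$,
\[
f^{\otimes n}(y-t(y))\le e^{n(C+3\xi)}q^{\otimes n}(y-t'(y)).
\]
The transcript density under the second dataset is at least $\frac1nq^{\otimes n}(y-t'(y))$. Hence the mechanism is $(n(C+3\xi)+\log n,\ O(1/n))$-differentially private. Since $\xi$ is arbitrary, the second claim follows.

\section{Proof of Corollary \ref{cor:real}}\label{app:real}

Let $L$ be $|x|$ or $x^2$, and let $\theta>0$. Every nonempty compact $A\subset\R$ has $\vol(A+\cV)\ge\vol(A)+2\Delta$. Among sets of given volume, the centered interval attains this bound and also maximizes $\int_Ae^{-\theta L}$. So
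\[
\chi(\theta)=\sup_{a>0}\frac1{a+\Delta}\int_0^ae^{-\theta L(x)}\,dx.
\]
The derivative in $a$ has the sign of $\Delta-\int_0^a(e^{\theta(L(a)-L(x))}-1)\,dx$, which is decreasing in $a$. Hence the maximizer is the solution of
\begin{align}
\int_0^a\bigl(e^{\theta(L(a)-L(x))}-1\bigr)\,dx=\Delta,\label{eq:foc}
\end{align}
and $\chi(\theta)=e^{-\theta L(a)}$.

Let $D$ be the cost of the density proportional to $e^{-\theta L}$ on $[-a,a]$, and let $R=\theta(L(a)-D)$. By \eqref{eq:gibbs}, the pair $(R,D)$ is $\infty$-achievable. It lies on the line $R+\theta D=-\log\chi(\theta)$, so by Theorem~\ref{thm:ends}(a) neither coordinate can be improved.

(a) Put $u=\theta a$. Then \eqref{eq:foc} reads $\theta\Delta=e^u-1-u$, and $\theta D=1-u/(e^u-1)$. So $D=\Delta/(e^u-1)$ and $R=u(1+D/\Delta)-1$. Every $u>0$ occurs, and eliminating $u$ gives the formula.

(b) Put $u=\theta a^2$. Then \eqref{eq:foc} reads $\Delta/a=\int_0^1(e^{u(1-y^2)}-1)\,dy$, and $D=a^2M(u)$. This gives the stated curve. As $u\to0$ we have $M(u)\to1/3$ and $R\sim2u/3\sim\Delta/a$, so $D\sim\Delta^2/(3R^2)$.

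(c) As $u\to\infty$ we have $M(u)\sim1/(2u)$, $\Delta/a\sim e^u\sqrt{\pi/(4u)}$ and $R=u-\frac12+o(1)$. So $D\sim\frac2{\pi e}\Delta^2e^{-2R}$ is achievable under pure privacy, and hence for every $E$. Conversely, taking $V$ uniform and independent of $X$ in \eqref{eq:g} gives $g_E(P)\ge\log(2\Delta)-\frac12\log(2\pi eD)$ for every regular $P$ of cost at most $D$. This is the matching lower bound.

Finally, suppose that independent noise with law $P$ achieves $(R,D)$. Scale so that $\Delta=1$. The law of large numbers for the log-likelihood ratio forces $\KL(\tau_vP\|P)\le R$ for every $v\in[-1,1]$. Let $V$ be uniform on $[-1,1]$ and independent of $X\sim P$, and let $Y=X+V$ have law $P_Y$. Then
\[
R\ge\E\,\KL(\tau_VP\|P)=I(V;Y)+\KL(P_Y\|P).
\]
Since $\E(V-Y)^2\le D$, the first term is at least $\log2-\frac12\log(2\pi eD)$. For the second, apply the Donsker--Varadhan formula to truncations of $\log(1+y^2/D)$. This gives
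\[
\KL(P_Y\|P)\ge\E\log Y^2-\log D-\log2.
\]
The density of $Y$ is at most $1/2$, so $\E\log Y^2\ge-2$. Adding the two bounds,
\[
D\ge(2\pi e^5)^{-1/3}e^{-2R/3}\ge\tfrac1{10}e^{-2R/3}.
\]
This completes the proof.

\end{document}
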